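# On the Overcompleteness Required for Stable Sparse Representation of Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a white Gaussian signal in $\mathbb R^d$ is to be approximated, with probability tending to one as $d\to\infty$, by $sd$ unit-norm atoms and with relative error $\varepsilon$. Mulayoff and Michaeli showed that when $1/s$ is an integer, the required overcompleteness is of order $\varepsilon^{-(1/s-1)}$. We study the same problem when the coefficients must be an $L$-Lipschitz function of the signal. For fixed $s\in(0,1)$ and $L=\varepsilon^{-\lambda}$ with $0<\lambda\le1$, we find the exact exponent of the minimal overcompleteness as $\varepsilon\to0$, over all dictionaries and encoders. It is determined by a delayed exponential function. It exceeds $1/s-1$ for every $\lambda<1$, and tends to $1/\log\frac1{1-s}$ as $\lambda\to0$. The upper bound comes from an explicit block-diagonal dictionary. For fixed $L$, polynomial overcompleteness is impossible: the *logarithm* of the overcompleteness is at least of order $\varepsilon^{-(1/s-1)/L}$. A logarithm of order $\varepsilon^{-2}$ suffices once $sL$ exceeds an absolute constant.

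## I. Introduction

A sparse representation consists of a dictionary and a rule that assigns coefficients to signals. When the coefficients are passed on to further processing, this rule should be stable, so that nearby signals receive nearby coefficients. Orthogonal transforms have this property automatically. Redundant dictionaries do not, since a slight perturbation can move a large coefficient from one atom to another.

In this paper we ask how many additional atoms stability costs. The starting point is the universal sparse representation problem of Mulayoff and Michaeli [1]. They considered $k=sd$ atoms chosen out of $n=od$, and a relative error $\varepsilon$. In their average-case setting, for which the white Gaussian distribution is least favorable, they proved that for fixed $s$ and small $\varepsilon$ the minimal overcompleteness satisfies
$$o\asymp(1/\varepsilon)^{1/s-1}. \tag{1}$$
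Their upper bound assumes that $1/s$ is an integer. It divides the signal into short blocks and selects the nearest atom from an $\varepsilon$-net in each block. A perturbation of relative size $\varepsilon$ can therefore change the code completely. We show that sensitivity of about this order is unavoidable for every dictionary that attains the exponent in (1).

Lower bounds for arbitrary dictionaries were also obtained by Akçakaya and Tarokh [2] and by Jeong and Kim [3]. Like those of [1], they count supports and do not involve the encoder. For Gaussian dictionaries, the replica calculations of Nakanishi-Ohno et al. [4] predict that the required size is polynomial in the accuracy for exhaustive search and exponential for $\ell_1$ regularization. Our lower bounds apply to all dictionaries and all stable encoders, whatever their running time.

The closest notion of stability is that of Cohen, DeVore, Petrova and Wojtaszczyk [5]. They showed that in Hilbert space, Lipschitz encoders and decoders attain the entropy numbers of a compact set, up to constant factors in the error and in the number of parameters. Their decoders are nonlinear. Ours is a dictionary, and a constant factor in the sparsity would change the exponent that we want to find.

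Two general ideas are borrowed. Comparing the outputs of a stable algorithm on correlated inputs is familiar from work on the overlap gap property [6], [7]. Describing a signal one scale at a time is successive refinement [8], which was applied to sparse representation in [3]. What is specific to our setting is that stability ties the size of a coefficient to the scales that the index of its atom can describe. This leads to the same delayed recursion in the lower and upper bounds.

Section II states the results, Section III proves them, and Section IV evaluates the exponent.

## II. Main Results

Fix $s\in(0,1)$, let $k=\lfloor sd\rfloor$, and let $\Sigma_k$ be the set of vectors with at most $k$ nonzero entries. Norms are Euclidean unless indicated, and logarithms are natural. The atoms $\varphi_i$ of a dictionary $\Phi\in\mathbb R^{d\times n}$ have norm at most one. Normalizing them does not increase the Lipschitz constant below, so this is equivalent to requiring unit norms.

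**Definition 1 (Stable encoder).** An *$L$-stable encoder* is a map $\alpha:\mathbb R^d\to\Sigma_k\subset\mathbb R^n$ such that $\|\alpha(x)-\alpha(x')\|\le L\|x-x'\|$ for all $x,x'$.

No such encoder attains an error $\varepsilon<1$ on every signal. Otherwise $x\mapsto\Phi\alpha(x)/\|\Phi\alpha(x)\|$ would be homotopic to the identity of the sphere, and hence onto, although its image lies in finitely many proper subspaces. We therefore work in the average case.

**Definition 2 (Minimal stable overcompleteness).** For $x\sim N(0,I_d)$, let
$$\mathcal P_d(s,o,\varepsilon,L)=\sup_{\Phi,\alpha}\ \mathbb P\big(\|x-\Phi\alpha(x)\|\le\varepsilon\|x\|\big),$$
where $\Phi$ has at most $od$ atoms and $\alpha$ is $L$-stable. Let $o^*(s,\varepsilon,L)$ be the infimum of those $o\ge1$ for which $\mathcal P_d\to1$ as $d\to\infty$, with $\inf\emptyset=\infty$.

### A. Polynomial sensitivity

For $\lambda\in[0,1]$, define
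$$F_\lambda(t)=1+\sum_{j\ge1}\frac{t^j}{j!}\big(1-(j-1)\lambda\big)_+^{\,j}.$$
This is the delayed exponential: it equals $w(1)$, where $w'(v)=t\,w(v-\lambda)$ for $v>0$ and $w=1$ for $v\le0$. Let $\beta^*(s,\lambda)$ be the unique positive solution of
$$F_\lambda(1/\beta^*)=\frac1{1-s}. \tag{2}$$

**Theorem 1 (Lower bound, polynomial sensitivity).** Let $\lambda\in[0,1]$ and $0<\beta<\beta^*(s,\lambda)$. There are $C,\varepsilon_0>0$, depending only on $s,\lambda,\beta$, such that for all $\varepsilon<\varepsilon_0$ and all $d$,
$$\mathcal P_d(s,\varepsilon^{-\beta},\varepsilon,\varepsilon^{-\lambda})\le Ce^{-d/2}.$$

**Theorem 2 (Upper bound, polynomial sensitivity).** Let $\lambda\in(0,1]$ and $\beta>\beta^*(s,\lambda)$. For all sufficiently small $\varepsilon$,
$$o^*(s,\varepsilon,\varepsilon^{-\lambda})\le\varepsilon^{-\beta}.$$
The dictionary can be taken block diagonal, with blocks whose dimension is bounded in terms of $s,\lambda,\beta$ alone.

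**Corollary 1 (Exact exponent).** For every $s\in(0,1)$ and $\lambda\in(0,1]$,
$$\lim_{\varepsilon\to0}\frac{\log o^*(s,\varepsilon,\varepsilon^{-\lambda})}{\log(1/\varepsilon)}=\beta^*(s,\lambda).$$

The exponent is continuous and strictly decreasing in $\lambda\in[0,1]$. Since $F_1(t)=1+t$ and $F_0(t)=e^t$, its extreme values are
$$\beta^*(s,1)=\frac1s-1,\qquad \beta^*(s,0)=\frac1{\log\frac1{1-s}}. \tag{3}$$
Thus the exponent in (1) is attained at $\lambda=1$, for every $s$, and at no smaller $\lambda$.

The delay has a simple informal explanation. An atom with a coefficient of size $\varepsilon^u$ is useful in two ways. Its coefficient describes one dimension at all scales finer than $\varepsilon^u$, and its index carries about $\log o$ nats. The index, however, cannot respond to perturbations smaller than $\varepsilon^{u+\lambda}$. Fine scales must therefore be described by the indices of atoms with small coefficients, and these coefficients are useful over fewer scales.

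### B. Bounded sensitivity

Theorem 2 excludes $\lambda=0$. The next result shows that it fails there for every finite $\beta$.

**Theorem 3 (Lower bound, bounded sensitivity).** For all $L\ge1$ and $\varepsilon\in(0,1)$,
$$1+\sqrt{2\log o^*(s,\varepsilon,L)}\ \ge\ \Big(\frac{1-s}{8L}\Big)^{3/2}\Big(\frac{1-s}{16\,\varepsilon}\Big)^{\frac{1-s}{2sL}}. \tag{4}$$
Moreover, if (4) fails with some $o\ge1$ in place of $o^*$, then $\mathcal P_d(s,o,\varepsilon,L)\to0$.

For fixed $s,L$ and small $\varepsilon$, this gives
$$o^*\ge\exp\big(c(s,L)\,\varepsilon^{-(1/s-1)/L}\big).$$
It also shows that an overcompleteness polynomial in $1/\varepsilon$ requires $L\ge c(s)\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for small $\varepsilon$.

**Theorem 4 (Upper bound, bounded sensitivity).** There is an absolute constant $C_0$ such that, for all $s,\varepsilon\in(0,1)$ and $L\ge C_0/s$,
$$o^*(s,\varepsilon,L)\le\exp\big(25/(s\varepsilon^2)\big).$$

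Consequently $\log\log o^*\asymp\log(1/\varepsilon)$ as $\varepsilon\to0$, for fixed $s$ and $L\ge C_0/s$. The powers of $\varepsilon$ in Theorems 3 and 4 do not match, and we do not determine the correct one.

## III. Derivations

We use the following standard facts, in which $z\sim N(0,I_d)$.

- *Kirszbraun's theorem* [9]. A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
- *Gaussian concentration.* A 1-Lipschitz function of $z$ has variance at most one, and $\mathbb P(\|z\|>2\sqrt d)\le e^{-d/2}$.
- *Stein's identity* [10]. For Lipschitz $f$ and fixed $v$, $\mathrm E[\langle v,z\rangle f(z)]=\mathrm E\langle v,\nabla f(z)\rangle$.
- *The Sudakov–Fernique inequality* [11, Th. 2.2.3]. If two almost surely bounded Gaussian processes have equal means, and $\mathrm E(X_a-X_b)^2\le\mathrm E(Y_a-Y_b)^2$ for all $a,b$, then $\mathrm E\sup X\le\mathrm E\sup Y$.

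Theorems 1 and 2 rest on one recursion. Given an integer $D\ge1$ and a number $B>0$, define, for integer $v$,
$$W_v=1\quad(v\le0),\qquad W_v=W_{v-1}+W_{v-D}/B\quad(v\ge1). \tag{5}$$
The next two lemmas are proved in the appendices. We write $\operatorname{soft}_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$, applied entrywise to vectors.

**Lemma 1 (Delayed recursion).** If $J\to\infty$, $D/J\to\lambda\in[0,1]$ and $B/J\to\beta>0$, then $W_J\to F_\lambda(1/\beta)$.

**Lemma 2 (Stable sparsification).** For all integers $N,t\ge1$ there is a 3-Lipschitz map $R_t:\mathbb R^N\to\Sigma_{2t}$ such that $\|v-R_t(v)\|\le\sqrt2\operatorname{dist}(v,\Sigma_t)$. In particular, $R_t$ fixes $\Sigma_t$.

### A. Lower bound for polynomial sensitivity

We prove Theorem 1. Put $D=\lceil\lambda J\rceil+2$ and $B=\beta J$. Since $(1-s)F_\lambda(1/\beta)>1$, Lemma 1 allows us to fix $J$ so that
$$(1-s-2/B)\,W_J>1. \tag{6}$$
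Let $b=\varepsilon^{-1/J}$. Then $o=\varepsilon^{-\beta}=b^B$ and $1\le L=\varepsilon^{-\lambda}\le b^{D-2}$.

The *profile* of a vector $a\in\Sigma_k$ is the sequence
$$u_h=d-\#\{i:|a_i|>b^{-h}\},\qquad h\in\mathbb Z.$$
It satisfies $(1-s)d\le u_h\le d$. We first show that every profile has a scale at which too few small atoms remain.

**Lemma 3 (Bottleneck).** For every $a\in\Sigma_k$ there is $l\in\{0,\dots,J-1\}$ such that
$$\sum_{h=l+1}^{J}u_h\ \ge\ B\big(u_{l+1-D}-(1-s)d\big)+2d. \tag{7}$$

*Proof.* Suppose that (7) fails for every $l$. Let $c=(1-s-2/B)d$. Set $U_v=c$ for $v\le0$, and
$$U_v=c+\frac1B\sum_{h=J-v+1}^Ju_h\qquad(1\le v\le J).$$
The failure of (7) at $l=J-v$ gives $u_{J-v+1-D}\ge U_v$ for $1\le v\le J$. The same inequality holds for $v\le0$, because every $u_h$ is at least $c$. Therefore, for $1\le v\le J$,
$$U_v-U_{v-1}=u_{J-v+1}/B\ge U_{v-D}/B.$$
Induction and (5) give $U_v\ge cW_v$. Hence $d\ge u_{1-D}\ge U_J\ge cW_J$, which contradicts (6). ∎

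*Rounding.* Let $x$ be a successfully represented signal with $\|x\|\le2\sqrt d$. Round the entries of $\alpha(x)$ independently and without bias to adjacent multiples of $\varepsilon$. The resulting change in $\Phi\alpha(x)$ has mean squared norm at most $k\varepsilon^2$. Thus some $a\in\Sigma_k\cap\varepsilon\mathbb Z^n$ satisfies
$$\|a-\alpha(x)\|\le\varepsilon\sqrt d,\qquad\|x-\Phi a\|\le3\varepsilon\sqrt d. \tag{8}$$
Let $E_l$ be the event that some $a\in\Sigma_k\cap\varepsilon\mathbb Z^n$ satisfies both (7) and (8). By Lemma 3, the success probability is at most $e^{-d/2}+\sum_l\mathbb P(E_l)$.

*Conditioning at the bottleneck.* Fix $l$ and put $\sigma=b^{-l}$. Write $x=y+\sigma z$, where $y\sim N(0,(1-\sigma^2)I_d)$ and $z\sim N(0,I_d)$ are independent, and condition on $y$. If $E_l$ occurs and $\|z\|\le2\sqrt d$, stability gives
$$\|a-\alpha(y)\|\le3L\sigma\sqrt d. \tag{9}$$
Define the *sketch* of $a$ to be the set $T=\{i:|a_i|>\sigma\}$ together with the vector $a_{T^c}$. We count the sketches of the vectors that satisfy (7) and (9). First fix the numbers $u_{l+1-D},u_l,\dots,u_J$, for which there are at most $(d+1)^{J+2}$ choices.

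The threshold $\theta=b^{D-l-1}$ is at least $bL\sigma$. By (9), at most $9d/b^2$ entries of $a$ outside the support of $\alpha(y)$ exceed $\theta$ in magnitude. At most $u_{l+1-D}-(1-s)d$ nonzero entries do not exceed it. So the number of nonzero entries of $a$ outside the support of $\alpha(y)$ is at most
$$t=u_{l+1-D}-(1-s)d+9d/b^2.$$
The number of possible supports is therefore at most
$$2^d\sum_{j\le t}\frac{(od)^j}{j!}\le(2e)^d\,b^{Bt}. \tag{10}$$

Next assign each index in the support to one of the following classes: the set $T$; the class $b^{-h-1}<|a_i|\le b^{-h}$, for some $l\le h<J$; or the class $|a_i|=\varepsilon$. There are at most $(J+2)^d$ assignments. Class $h$ has $u_h-u_{h+1}$ members, each with at most $2b^{J-h}$ possible values. Summation by parts shows that the number of choices for $a_{T^c}$ is then at most
$$2^d\,b^{\sum_{h=l}^{J-1}(J-h)(u_h-u_{h+1})}=2^d\,b^{(J-l)u_l-\sum_{h=l+1}^Ju_h}. \tag{11}$$

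*The probability of one sketch.* By (8), $x$ lies within $3\varepsilon\sqrt d$ of the affine space $\Phi a_{T^c}+\operatorname{span}\{\varphi_i:i\in T\}$, whose codimension is at least $u_l$. Project onto $u_l$ directions orthogonal to this space and bound the Gaussian density by its maximum. The conditional probability is at most
$$\Big(\frac\varepsilon\sigma\Big)^{u_l}\frac{(9d/2)^{u_l/2}}{\Gamma(u_l/2+1)}\le e^{9d/2}\,b^{-(J-l)u_l}, \tag{12}$$
where we used $\Gamma(p+1)\ge r^pe^{-r}$ for $p,r\ge0$.

Multiply (10)–(12), apply (7), and sum over the class assignments and the fixed numbers. For a constant $C_J$ depending only on $J$,
$$\mathbb P\big(E_l,\ \|z\|\le2\sqrt d\big)\le\big(C_J\,b^{-2+9B/b^2}\big)^d.$$
This is at most $e^{-d/2}$ when $b$ is large, that is, when $\varepsilon$ is small. The success probability is then at most $(2J+1)e^{-d/2}$, which proves Theorem 1. ∎

### B. Upper bound for polynomial sensitivity

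We prove Theorem 2. The atoms will store digits of other coordinates, and the coefficient of an atom will be what remains of its own coordinate after the leading digits have been stored elsewhere.

Choose $\beta'\in(\beta^*(s,\lambda),\beta)$, and put $D=\lceil\lambda J\rceil-1$ and $B=\lfloor\beta'J\rfloor$. By Lemma 1, we can fix $J$ so that
$$1\le D<\lambda J,\qquad1\le B<\beta J,\qquad(1-s)W_J<1. \tag{13}$$
The base $b$ is a large real number, to be chosen last.

*Layout of a block.* Let $p=B^J$. By (5), $pW_v$ is an integer for $v\le J$. A block has $m=pW_J$ coordinates. Of these, $p$ are *free*. The remaining $q=m-p$ are *pivots*, divided into groups $P_0,\dots,P_{J-1}$ of sizes
$$|P_l|=p(W_{J-l}-W_{J-l-1})=pW_{J-l-D}/B.$$
By (13), $q/m<s$.

Give each free coordinate the *depth* $h(j)=J$, and each $i\in P_l$ the depth $h(i)=(l+1-D)_+\le l$. The coordinates of depth greater than $l$ are the free ones and the members of $P_{l'}$ with $l'\ge l+D$. There are $pW_{J-l-D}=B|P_l|$ of them. For each $l$ we can therefore partition them into sets $C_i$ of size $B$, indexed by $i\in P_l$.

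*Encoding a block.* Start from $r^{(0)}=x\in\mathbb R^m$. At level $l=0,\dots,J-1$, for each $i\in P_l$ and $j\in C_i$, set
$$c_i=r_i^{(l)},\qquad\Delta_i=c_i\,b^{h(i)-l-1},\qquad\nu_{ij}=\lfloor r_j^{(l)}/\Delta_i\rfloor,\qquad r_j^{(l+1)}=r_j^{(l)}-\nu_{ij}\Delta_i.$$
The other coordinates are left unchanged. Coordinate $j$ changes only at levels below $h(j)$, so $c_i=r_i^{(h(i))}=r_i^{(J)}$. It follows that
$$x=\sum_{i\text{ pivot}}c_i\,\psi_{i,\nu_i}+\sum_{j\text{ free}}r_j^{(J)}e_j, \tag{14}$$
where, for $i\in P_l$ and $\nu\in\mathbb Z^{C_i}$,
$$\psi_{i,\nu}=e_i+b^{h(i)-l-1}\sum_{j\in C_i}\nu_je_j.$$

For a small $\eta>0$, let $G$ be the set of blocks such that $\eta\le|x_j|\le1/\eta$ for all $j$, and every quotient $r_j^{(l)}/\Delta_i$ above has fractional part in $[\eta,1-\eta]$. Induction on $l$ shows that on $G$,
$$\eta^{l+1}\le b^l|r_j^{(l)}|\le\eta^{-1}\quad(l\le h(j)),\qquad\eta^{l+1}\le b^{l+1}|\Delta_i|\le\eta^{-1}\quad(i\in P_l). \tag{15}$$
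In particular, $|\nu_{ij}|\le Kb$ with $K=2\eta^{-J-1}$.

Let $\Psi$ consist of all $\psi_{i,\nu}$ with $\|\nu\|_\infty\le Kb$. For $x\in G$, let $a(x)\in\Sigma_q$ have the entry $c_i$ at the index $(i,\nu_i)$. In the rest of this subsection, $C$ denotes constants independent of $b$ and $d$. The dictionary $\Psi$ has at most $Cb^B$ atoms, and their norms are at most $C$ because $h(i)\le l$. By (14) and (15),
$$\|x-\Psi a(x)\|_\infty\le\eta^{-1}b^{-J}\qquad(x\in G). \tag{16}$$

**Lemma 4 (Most blocks are good).** If $b\ge\eta^{-J}$, a standard Gaussian block lies outside $G$ with probability at most $m(2+J2^{J+1})\eta$.

*Proof.* Reveal the coordinates in order of depth. The steps $\Delta_i$ applied to coordinate $j$ depend only on coordinates of smaller depth. Condition on the earlier coordinates, and suppose that they meet their requirements. By (15), the magnitudes of the successive steps applied to $j$ satisfy $1\ge\delta_0\ge\delta_1\ge\cdots$.

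A standard Gaussian reduced modulo $\delta_0$ has density at most $2/\delta_0$. Suppose that a variable lies in an interval of length $\delta_{l-1}$ and has density at most $2^l/\delta_{l-1}$. Its reduction modulo $\delta_l$ then has density at most
$$(\delta_{l-1}/\delta_l+1)\,2^l/\delta_{l-1}\le2^{l+1}/\delta_l.$$
Hence each of the fractional parts belonging to $j$, of which there are at most $J$, has density at most $2^J$. The requirement on $|x_j|$ fails with probability at most $2\eta$. Summing over the first coordinate that fails proves the lemma. ∎

**Lemma 5 (Stability on good blocks).** The map $a$ is $Cb^D$-Lipschitz on $G$.

*Proof.* Take $x,x'\in G$. Let $l$ be the first level at which their digits differ, with $l=J$ if there is none. Before level $l$, both blocks undergo the same linear operations, whose multipliers have magnitude at most $K$. Thus
$$\|r^{(l)}(x)-r^{(l)}(x')\|\le C\|x-x'\|. \tag{17}$$
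The pivots in $P_0,\dots,P_{l-1}$ use the same atoms for both blocks, and their coefficients differ by at most $C\|x-x'\|$. This settles the case $l=J$.

Let $l<J$. Every remaining pivot has depth at least $l+1-D$, so its coefficient is at most $\eta^{-1}b^{D-l-1}$ in magnitude. It now suffices to show that $b^{-l-1}\le C\|x-x'\|$.

Choose $i\in P_l$ and $j\in C_i$ with $\nu:=\nu_{ij}(x)\ne\nu_{ij}(x')$, and consider the two quantities
$$r_j^{(l)}-\nu\Delta_i,\qquad r_j^{(l)}-(\nu+1)\Delta_i.$$
At $x$ they have opposite signs, and by (15) both have magnitude at least $\eta^{J+1}b^{-l-1}$. At $x'$ they have the same sign. So one of them changes by at least $\eta^{J+1}b^{-l-1}$. Both are linear functions of $r^{(l)}$ with coefficients bounded by $K+1$, and (17) completes the proof. ∎

*Extension to all blocks.* Put $\kappa=(s-q/m)/3$, and fix $\eta$ so that the bound in Lemma 4 is at most $\kappa/2$. Extend $a$ to $\mathbb R^m$ by Kirszbraun's theorem, and then soft-threshold its value at its $(q+1)$th largest magnitude. This last operation fixes $\Sigma_q$, takes values in $\Sigma_q$, and is 2-Lipschitz in the maximum norm. It is therefore $2\sqrt{2q}$-Lipschitz.

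We obtain a $Cb^D$-Lipschitz map $a:\mathbb R^m\to\Sigma_q$. Differences of its values are $2q$-sparse and the atoms are bounded, so $x-\Psi a(x)$ is also $Cb^D$-Lipschitz.

*The full dictionary.* Apply $a$ to $\lfloor d/m\rfloor$ disjoint blocks of $x\in\mathbb R^d$. Let $\rho(x)\in\mathbb R^d$ be the residual, including any unused coordinates. Add the standard basis to the dictionary, with coefficient vector $R_t(\rho(x))$, where $t=\lfloor\kappa d\rfloor$. The resulting encoder always uses at most $qd/m+2t\le sd$ atoms. After the atoms are normalized,
$$o\le Cb^B,\qquad L\le Cb^D.$$

By Lemma 4 and the law of large numbers, with probability tending to one, at most $t$ coordinates lie outside good blocks and $\|x\|\ge\sqrt{d/2}$. Lemma 2 and (16) then bound the relative error by $2\eta^{-1}b^{-J}$. Take $b=(2/(\eta\varepsilon))^{1/J}$. By (13), for small $\varepsilon$,
$$o\le C\varepsilon^{-B/J}\le\varepsilon^{-\beta},\qquad L\le C\varepsilon^{-D/J}\le\varepsilon^{-\lambda}.$$
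This proves Theorem 2. ∎

### C. Lower bound for bounded sensitivity

We prove Theorem 3 by showing that every scale between $\varepsilon$ and $1$, up to constants, needs on the order of $d/L$ coefficients in a corresponding range of sizes.

Suppose that $\mathcal P_d(s,o,\varepsilon,L)\not\to0$. Then there is $p>0$ such that, for arbitrarily large $d$, some pair $(\Phi,\alpha)$ succeeds on a closed set $A$ of probability at least $p$. Put
$$\delta=(1-s)/8,\qquad\Lambda=1+\sqrt{2\log o}.$$

*A mean-square bound.* The function $f(x)=\operatorname{dist}(x,A)$ has variance at most one and vanishes with probability at least $p$. Since $(\mathrm Ef)^2\le(1-p)\mathrm Ef^2$, we get $\mathrm Ef^2\le1/p$.

Let $U$ be the span of the left singular vectors of $\Phi$ with singular values above $d^{1/4}$. Since $\|\Phi\|_F^2\le od$, we have $\dim U\le o\sqrt d$. Let $Q$ be the orthogonal projection onto $U^\perp$. Comparing $x$ with a nearest point of $A$ gives
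$$\|Q(x-\Phi\alpha(x))\|\le\varepsilon\|x\|+(2+Ld^{1/4})f(x).$$
For large $d$, it follows that
$$\dim U\le\delta d,\qquad\mathrm E\|Q(x-\Phi\alpha(x))\|^2\le4\varepsilon^2d. \tag{18}$$

*One scale.* Suppose that $2\varepsilon/\delta\le\sigma\le1$, and write $x=y+\sigma z$ as in Section III-A. Let $S$ be the support of $\alpha(y)$. Let $P$ be the orthogonal projection onto the complement of $U+\operatorname{span}\{\varphi_i:i\in S\}$. It depends only on $y$ and has rank at least $7\delta d$.

Put $g_i=\langle P\varphi_i,z\rangle$. Given $y$, each $g_i$ is a centered Gaussian of variance at most one, and $g_i=0$ for $i\in S$. By (18) and the Cauchy–Schwarz inequality,
$$\mathrm E\sum_i\alpha_i(x)g_i=\mathrm E\langle z,P\Phi\alpha(x)\rangle\ge\mathrm E\langle z,Px\rangle-2\varepsilon d\ge6\delta\sigma d. \tag{19}$$

Set $r=\delta\sigma/\Lambda$ and $R=L^{3/2}\sigma/\sqrt\delta$. Split $\alpha_i(x)$ into $\operatorname{soft}_r(\alpha_i(x))$ and a remainder of magnitude at most $r$. At most $k$ remainders are nonzero, and $\mathrm E(|g_i|-\sqrt{2\log o})_+\le1/o$. Their contribution to (19) is therefore at most
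$$r\big(k\sqrt{2\log o}+n/o\big)\le r\Lambda d=\delta\sigma d.$$
For the thresholded parts, Stein's identity in $z$ gives
$$\mathrm E\sum_i\operatorname{soft}_r(\alpha_i(x))\,g_i\le\sigma L\ \mathrm E\#\{i\notin S:|\alpha_i(x)|>r\}.$$
Stability also gives
$$\mathrm E\#\{i\notin S:|\alpha_i(x)|>R\}\le\frac{\mathrm E\|\alpha(x)-\alpha(y)\|^2}{R^2}\le\frac{\delta d}L.$$
Substituting these three estimates into (19), we obtain
$$\mathrm E\#\{i:r<|\alpha_i(x)|\le R\}\ge\frac{4\delta d}L=\frac{(1-s)d}{2L}. \tag{20}$$

*All scales.* The ratio $\omega=R/r=\Lambda(L/\delta)^{3/2}>1$ does not depend on $\sigma$. Let $M=\lfloor2sL/(1-s)\rfloor$. The intervals $(r,R]$ for $\sigma=1,\omega^{-1},\dots,\omega^{-M}$ are disjoint. If $\omega^{-M}\ge2\varepsilon/\delta$, then (20) applies to all of them, and
$$\mathrm E\|\alpha(x)\|_0\ge(M+1)\frac{(1-s)d}{2L}>sd,$$
which is impossible. Hence $\omega^{2sL/(1-s)}\ge\omega^M>\delta/(2\varepsilon)$. Rearranging gives (4) with $o$ in place of $o^*$, and both statements of Theorem 3 follow. ∎

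### D. Upper bound for bounded sensitivity

We prove Theorem 4 with the familiar encoder that thresholds correlations with random atoms. The main task is to obtain a Lipschitz constant independent of $\varepsilon$. In this subsection $C$ denotes absolute constants.

Let $\tau=s/3$, $t=2/(\varepsilon\sqrt\tau)$ and $p=\mathbb P(\xi>t)$, where $\xi$ is standard normal with density $\phi$. Since $t\ge1$,
$$p\ge\phi(t)/(2t)\ge e^{-2t^2}/2.$$
Let $\Phi$ have $n=\lfloor\tau d/p\rfloor$ columns and independent $N(0,1/d)$ entries. Its overcompleteness is at most $1/p\le\exp(25/(s\varepsilon^2))$. We will use
$$\mathrm E[\xi(\xi-t)_+]=p,\qquad\mathrm E(\xi-t)_+^2\le2p/t^2,\qquad\mathrm Ee^{-2t(t-\xi_+)_+}\le4p. \tag{21}$$
The first relation is Stein's identity. The second follows from $\mathbb P(\xi>t+w)\le pe^{-tw}$. For the third, $\phi(t-w)\le\phi(t)e^{tw}$ bounds the expectation by $p+\phi(t)/t+e^{-2t^2}/2$.

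*One direction.* Fix $u$ with $\|u\|=\sqrt d$, and put
$$g=\Phi^Tu,\qquad a(u)=(g-t)_+,\qquad\gamma=(t-g_+)_+.$$
The vector $g$ is standard Gaussian and independent of $H$, the projection of $\Phi$ onto $u^\perp$. We have $\Phi a(u)=u\langle g,a(u)\rangle/d+Ha(u)$, and $\|Ha(u)\|/\|a(u)\|\to1$ in probability. By (21) and the law of large numbers, with probability tending to one,
$$\|a(u)\|_0\le\lfloor k/2\rfloor,\qquad\|a(u)\|\le\frac{2\sqrt{\tau d}}t,\qquad\|\Phi a(u)-\tau u\|\le\frac{2\sqrt{\tau d}}t. \tag{22}$$
We claim that, also with probability tending to one,
$$\|(\Phi^Tv-\gamma)_+\|\le C\|v\|\quad\text{for all }v\perp u\text{ with }\|v\|\le\sqrt d/t. \tag{23}$$

The left side is convex in $v$ and vanishes at zero. It therefore suffices to prove that $Z\le C\sqrt d$, where
$$Z=\sup_{e,w}\big(\sqrt d\,\langle e,Hw\rangle-t\langle\gamma,w\rangle\big),$$
and $e\perp u$ and $w\ge0$ range over vectors of norm at most one.

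Condition on $g$, and let $h,h'$ be independent standard Gaussian vectors. Since
$$\|ew^T-e'w'^T\|_F^2\le2\|e-e'\|^2+2\|w-w'\|^2,$$
we may apply Sudakov–Fernique with the process $\sqrt2\langle h',e\rangle+\langle\sqrt2h-t\gamma,w\rangle$. Using also $y_+^2\le\exp(2y)$, we get
$$\mathrm E[Z\mid g]\le\sqrt{2d}+\mathrm E_h\|(\sqrt2h-t\gamma)_+\|\le\sqrt{2d}+C\Big(\sum_i\exp(-2t\gamma_i)\Big)^{1/2}.$$
By (21), the last sum is at most $5\tau d$ with probability tending to one. The variable $Z$ is a 1-Lipschitz function of $\sqrt dH$, so its conditional variance is at most one. This proves (23).

*Stability.* Let $A$ be the set of all $u$ of norm $\sqrt d$ that satisfy (22) and (23), and take $u,u'\in A$. If $\|u-u'\|\ge\sqrt d/t$, then (22) gives $\|a(u)-a(u')\|\le4\|u-u'\|$.

Otherwise, write $u'=\rho u+v$, where $0\le\rho\le1$, $v\perp u$ and $\|v\|\le\|u-u'\|$. Entrywise,
$$a(u')\le(g_+-t+\Phi^Tv)_+\le a(u)+(\Phi^Tv-\gamma)_+.$$
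Thus (23) bounds the positive part of $a(u')-a(u)$. Exchanging $u$ and $u'$ bounds the negative part. Hence $a$ is $C$-Lipschitz on $A$.

On the cone over $A$, define $\alpha(\mu u)=\mu a(u)/\tau$ for $\mu\ge0$. Since $\|a(u)\|\le2\sqrt d$, this map is $C/s$-Lipschitz. By (22), its relative error is at most $2/(t\sqrt\tau)=\varepsilon$. Extend it by Kirszbraun's theorem and compose it with $R_{\lfloor k/2\rfloor}$. This gives a $C/s$-stable encoder with the same values on the cone.

By Fubini's theorem, we can choose a realization of $\Phi$ for each $d$ such that the Gaussian measure of the cone tends to one and all atoms have norm at most two. Halving the atoms and doubling the coefficients proves Theorem 4. ∎

## IV. Numerical Values

For $\lambda\in[\frac12,1]$, equation (2) is quadratic, and
$$\beta^*(s,\lambda)=\frac{1-s}{2s}\left(1+\sqrt{1+\frac{2s(1-\lambda)^2}{1-s}}\right).$$
Together with (3), this gives the following exponents.

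| $s$ | $\lambda=1$ | $\lambda=1/2$ | $\lambda\to0$ |
|---|---|---|---|
| 0.2 | 4 | 4.121 | 4.481 |
| 0.5 | 1 | 1.112 | 1.443 |
| 0.9 | 0.111 | 0.186 | 0.434 |

As $s\to0$, expanding (2) gives $\beta^*=1/s-1+(1-\lambda)^2/2+O(s)$. As $s\to1$, the ratio of $\beta^*$ to $1/s-1$ tends to infinity for every fixed $\lambda<1$.

## V. Conclusion

For high-dimensional Gaussian signals, the overcompleteness law (1) depends on allowing encoders whose sensitivity is about $1/\varepsilon$. When the Lipschitz constant is a smaller positive power of $1/\varepsilon$, the optimal exponent is strictly larger and is given exactly by (2). When it is bounded, the required overcompleteness is at least exponential in a power of $1/\varepsilon$. The exact power in this last regime remains open, as does the slowest growth of $L$ that permits polynomial overcompleteness.

## Appendix A. Proof of Lemma 1

Interpret $\binom aj$ as zero when $a<j$. Then
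$$W_v=1+\sum_{j\ge1}\binom{v-(j-1)(D-1)}{j}B^{-j}.$$
Indeed, the right side equals one for $v\le0$. For $v\ge1$, Pascal's rule shows that the coefficient of $B^{-j}$ in its increment from $v-1$ to $v$ is $\binom{(v-D)-(j-2)(D-1)}{j-1}$, as (5) requires.

At $v=J$, the $j$th term tends to $(1-(j-1)\lambda)_+^j/(j!\,\beta^j)$ and is at most $(J/B)^j/j!$. The lemma follows by dominated convergence. ∎

## Appendix B. Proof of Lemma 2

Put $\tau(v)=\operatorname{dist}(v,\Sigma_t)/\sqrt t$ and $R_t(v)=\operatorname{soft}_{\tau(v)}(v)$. The entries of $v$ other than the $t$ largest in magnitude have squared sum $t\tau(v)^2$, so at most $t$ of them exceed $\tau(v)$ in magnitude. Hence $R_t(v)\in\Sigma_{2t}$, and
$$\|v-R_t(v)\|^2\le t\tau(v)^2+\operatorname{dist}(v,\Sigma_t)^2=2\operatorname{dist}(v,\Sigma_t)^2.$$
The vector $R_t(v)-R_t(v')$ has at most $4t$ nonzero entries. Its $i$th entry has magnitude at most $|v_i-v_i'|+\|v-v'\|/\sqrt t$. Its norm is therefore at most $3\|v-v'\|$. ∎
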